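\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\supp}{supp}
\newcommand{\nm}[1]{\|#1\|_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HT}{\mathcal H}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Restricted Isometry Bound for\\ Partial Gradient Optimal Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The partial gradient optimal thresholding algorithm (PGOT) seeks a $k$-sparse least-squares solution. It moves along the $q$ largest entries of the negative gradient and then keeps the $k$ entries that best fit the data. Meng, Zhao and Ko\v{c}vara proved its convergence for $q\ge 2k$ under a bound on the restricted isometry constant $\delta_{3k}$ which is $0.1729$ at $q=2k$ and tends to zero as $q/k$ grows. We determine the best possible bound that is valid for all $q\ge2k$. It is an explicit number $\delta^*=0.5971\ldots$. Stable linear convergence holds whenever $q\ge 7k/6$ and $\delta_{3k}<\delta^*$, and under any larger bound the algorithm, started at zero with $q=2k$, can stall at a wrong point. We also give guarantees for all smaller $q$, and show that the critical constant is asymptotic to $\sqrt{q/k}$ as $q/k\to0$. For the relaxed algorithms PGROT and PGROTP, the earlier bounds, which are at most $0.0407$, are replaced by $\delta_{3k}\le0.3$. For PGROTP this condition suffices for every $q\ge1$. No such absolute bound exists without the pursuit step.

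\medskip\noindent
\textbf{Keywords} Sparse optimization $\cdot$ Optimal $k$-thresholding $\cdot$ Partial gradient $\cdot$ Restricted isometry property $\cdot$ Sharp bound $\cdot$ Linear convergence
\end{abstract}

\section{Introduction}

The sparsity-constrained least-squares problem
\begin{equation}\label{prob}
\min_{x\in\mathbb R^n}\left\{\nm{y-Ax}^2:\ \|x\|_0\le k\right\}
\end{equation}
is a basic model in compressed sensing and sparse approximation \cite{FR}. Here $A$ is an $m\times n$ matrix, usually with $m\ll n$, and $\|x\|_0$ is the number of nonzero entries of $x$. The problem is NP-hard in general. Convex, greedy and thresholding methods nevertheless recover sparse vectors when the restricted isometry constants (RICs) $\delta_j$ of $A$ are small enough. For each method one would like to know how small they have to be.

Thresholding methods alternate a descent step with a step that restores sparsity. Iterative hard thresholding \cite{BD} and hard thresholding pursuit \cite{Fou} use the operator $\HT_k$, which keeps the $k$ largest magnitudes. Zhao \cite{Zhao} proposed to keep instead the $k$ entries that give the smallest residual. He proved that the resulting optimal $k$-thresholding algorithm converges if $\delta_{2k}<0.5349$, and that its convex relaxations converge if $\delta_{3k}\le1/5$. Zhao and Luo \cite{ZL} added the condition $\delta_k\le0.2275$ for the unrelaxed method with even $k$. All these results concern the full gradient.

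Meng, Zhao and Ko\v{c}vara \cite{MZK} combined optimal thresholding with a partial gradient, made of the $q$ largest gradient entries. They called the method PGOT, its convex relaxation PGROT, and the relaxation followed by a pursuit step PGROTP. Their main theorem gives an error bound for PGOT when $q\ge2k$ and
\begin{equation}\label{old}
\frac{\sqrt5+1}{2}\left(\left\lceil\frac qk\right\rceil+1\right)\delta_{3k}\sqrt{\frac{1+\delta_{3k}}{1-\delta_{3k}}}<1 .
\end{equation}
In the best case, $q=2k$, this means $\delta_{3k}<0.1729$. The corresponding bound for the relaxed algorithms is $0.0407$, and all three bounds decay like $k/q$. (We quote the arXiv version of \cite{MZK} throughout.) The choice $q=k$ is tested numerically in \cite{MZK} but is not covered by its theory. Partial gradients have since been used in a subspace Newton method, under the condition $\delta_{3k}\le\sqrt{3/20}$ \cite{SMZ}.

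We show that the decay in \eqref{old} is not a feature of the algorithms, and we find the optimal constant for PGOT. The results are as follows.
\begin{itemize}
\item PGOT converges for every $q\ge7k/6$ if $\delta_{3k}<\delta^*=0.5971\ldots$ (Theorem~\ref{thm:pgot}). This constant cannot be increased, whichever ratio $q/k\in[7/6,\,3.8]$ is used (Theorem~\ref{thm:sharp}).
\item PGOT also converges if $q\ge k$ and $\delta_{3k}<0.594$, or if $q<k$ and $\delta_{3k}<\omega-\omega^2/2$, where $\omega=\sqrt{q/(k+q)}$. For $q<k$, no bound above $\sqrt{q/k}$ is valid for PGOT or PGROT (Theorem~\ref{thm:small}).
\item If $\delta_{3k}\le0.3$, then PGROT converges for every $q\ge2k$, and PGROTP converges for every $q\ge1$ (Theorems~\ref{thm:pgrot} and~\ref{thm:pgrotp}).
\end{itemize}

The analysis in \cite{MZK} bounds the distance from the whole vector before thresholding to the solution. For PGOT we follow the residual instead. We compare the new iterate with two candidates, one on the true support and one on the current support. A weighted sum of the resulting inequalities splits over the coordinates into quadratic forms in two variables. Such use of multipliers is familiar from the worst-case analysis of first-order methods \cite{DT}.

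For small $q$, the closest earlier work concerns other algorithms. Jain, Tewari and Dhillon \cite{JTD} proved that orthogonal matching pursuit with replacement reduces the residual at a rate proportional to $q/k$, and our analysis of PGROTP follows their outline. The number $\omega$ is known as the sharp bound on $\delta_{qk+1}$ for correct index selection in generalized orthogonal matching pursuit \cite{CG,WZLT}.

Section~2 recalls the algorithms. Section~3 proves the error bounds, Section~4 gives the counterexamples, and Section~5 concludes.

\subsection{Notations}

We write $\mathbf e$ for the vector of ones and $\otimes$ for the entrywise product. For an index set $W$, $\overline W$ is its complement, and $x_W$ agrees with $x$ on $W$ and vanishes elsewhere. A $k$-set is an index set with exactly $k$ elements. ``Largest entries'' always refers to magnitudes. We assume $n\ge3k$.

\section{Algorithms}

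The three algorithms of \cite{MZK} take as input $A$, $y$, $k$ and $q$, and start at $x^0=0$. We allow every integer $1\le q\le n$. Each iteration begins with
\[
u^p=x^p+\HT_q\left(A^T(y-Ax^p)\right).
\]

\noindent\textbf{Algorithm 1 (PGOT).} Set $x^{p+1}=w^p\otimes u^p$, where $w^p$ solves
\begin{equation}\tag{OP}
\min_w\left\{\nm{y-A(w\otimes u^p)}^2:\ \mathbf e^Tw=k,\ w\in\{0,1\}^n\right\}.
\end{equation}

\noindent\textbf{Algorithm 2 (PGROT).} Set $v^p=\overline w^p\otimes u^p$ and $x^{p+1}=\HT_k(v^p)$, where $\overline w^p$ solves
\begin{equation}\tag{ROT}
\min_w\left\{\nm{y-A(w\otimes u^p)}^2:\ \mathbf e^Tw=k,\ 0\le w\le\mathbf e\right\}.
\end{equation}

\noindent\textbf{Algorithm 3 (PGROTP).} Compute $v^p$ as in PGROT. Let $x^{p+1}$ minimize $\nm{y-Ax}$ subject to $\supp(x)\subseteq\supp(\HT_k(v^p))$.

\medskip
All our results, positive and negative, hold for every way of breaking ties.

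\section{Error Bound and Convergence Analysis}

In this section $x^*$ is any $k$-sparse vector and $\eta=y-Ax^*$. In particular, $x^*$ may be a solution of \eqref{prob}.

\begin{definition}[\cite{CT}]
The RIC $\delta_j$ of $A$ is the least $\delta\ge0$ such that $\big|\nm{Ax}^2-\nm{x}^2\big|\le\delta\nm{x}^2$ for all $j$-sparse $x$.
\end{definition}

\begin{lemma}[{\cite[Chapter 6]{FR}}]\label{lem:rip}
For vectors $x,x',\eta$ and an index set $V$, the following hold.
\begin{itemize}
\item[(i)] $|\ip{x'}{(A^TA-I)x}|\le\delta_j\nm{x'}\nm{x}$ if $|\supp(x)\cup\supp(x')|\le j$.
\item[(ii)] $\nm{((A^TA-I)x)_V}\le\delta_j\nm{x}$ if $|V\cup\supp(x)|\le j$.
\item[(iii)] $\nm{(A^T\eta)_V}\le\sqrt{1+\delta_j}\,\nm{\eta}$ if $|V|\le j$.
\end{itemize}
\end{lemma}

Throughout the section, $\delta=\delta_{3k}$, $\eps=\nm\eta$, and $S$ is a fixed $k$-set containing $\supp(x^*)$. When studying one iteration we write $x,u,v,x^+$ for $x^p,u^p,v^p,x^{p+1}$, and put
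\[
h=x^*-x,\quad r=y-Ax,\quad g=A^Tr,\quad \zeta=g-h,\quad R=\nm r,\quad R_+=\nm{y-Ax^+}.
\]
The $q$-set selected by $\HT_q$ is denoted by $\Omega$, so that $u=x+g_\Omega$. Since $\zeta=(A^TA-I)h+A^T\eta$, Lemma~\ref{lem:rip} gives
\begin{equation}\label{Z}
\nm{\zeta_V}\le Z:=\delta\nm h+\sqrt{1+\delta}\,\eps\qquad\text{whenever } |V\cup\supp(h)|\le3k.
\end{equation}

\subsection{Main results for PGOT}

We first define the critical constant. For $b\in[1.76,1.77]$ let
\[
P(b)=\frac{b(b+1)}{b-1},\qquad N(b)=P(b)+b^2+b=\frac{b^2(b+1)}{b-1},
\]
and let $a(b)$ be the positive root of $a^2+a=P(b)$. Set
\begin{equation}\label{dstar}
K(b)=\frac{a(b)+b-1}{N(b)},\qquad \kappa^*=\max_{1.76\le b\le1.77}K(b),\qquad \delta^*=\frac{1-\kappa^*}{1+\kappa^*}.
\end{equation}
These formulas come from the example in Section~4.1.

\begin{lemma}\label{lem:const}
Every maximizer $b$ in \eqref{dstar} satisfies $1+a'(b)=\kappa^*N'(b)$, $2.072<a(b)<2.0775$ and $a(b)+b>3.837$. Moreover, $0.2522<\kappa^*<0.25224$ and $0.5971<\delta^*<0.5972$.
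\end{lemma}

\begin{proof}
On the interval, $P'=1-2/(b-1)^2\in(-2.463,-2.373)$. Hence $a$ decreases, from $2.07712\ldots$ to $2.07243\ldots$. It follows that
\[
a'=P'/(2a+1)\in(-0.479,-0.460),\qquad N'=P'+2b+1\in(2.057,2.167).
\]
Thus $a+b-1$ and $N$ increase. Their endpoint values give $a+b-1\in(2.837,2.843)$, $N\in(11.249,11.271)$ and $K\in(0.2517,0.2528)$. Therefore $NK'=1+a'-KN'$ has magnitude below $0.03$, and $|K'|<0.003$. Since $K(1.76)=0.252207\ldots$, the bounds on $\kappa^*$ and $\delta^*$ follow. Finally, $NK'$ equals $0.0033\ldots$ at $1.76$ and $-0.0077\ldots$ at $1.77$. Every maximizer is therefore interior, and $K'$ vanishes there.
\end{proof}

The bound that we shall prove for PGOT is
\begin{equation}\label{dbar}
\bar\delta=\bar\delta(q,k):=
\begin{cases}
\delta^*, & q\ge7k/6,\\[2pt]
0.594, & k\le q<7k/6,\\[2pt]
\dfrac{(1+\omega)^2-1}{(1+\omega)^2+1}, & 1\le q<k,\quad \omega=\sqrt{\dfrac{q}{k+q}}.
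\end{cases}
\end{equation}
We always have $\bar\delta<0.6$. In the last case, clearing denominators shows that $\omega-\omega^2/2\le\bar\delta\le\omega$. The next lemma supplies the multipliers for the convergence proof.

\begin{lemma}\label{lem:forms}
Let $L=1+\bar\delta$, $\ell=1-\bar\delta$ and $\kappa=\ell/L$. Given $\mu$ and $\theta$, put $s=1-\theta$, $\alpha=\kappa-\mu\theta^2$ and $\beta=\kappa-\mu s^2$. For real $z$ and $t$, define
\begin{align*}
F_1(z,t)&=\alpha z^2-(1-\alpha)zt,\\
F_2(z,t)&=\alpha z^2-(1-\alpha-2L\mu\theta)zt+L\ell\mu t^2,\\
F_3(z,t)&=\beta z^2-(1-\beta-\mu)zt+\mu t^2.
\end{align*}
There exist $\mu\in(0,1]$, $\theta\in(0,1)$ and $c_1,c_2,c_3\ge0$ such that
\begin{equation}\label{forms}
F_1(z,t)\ge-c_1t^2,\qquad F_2(z,t)\ge c_2t^2,\qquad F_3(z,t)\ge-c_3t^2
\end{equation}
for all $z,t$, and
\begin{equation}\label{count}
c_1+c_2\le1,\qquad c_1+c_3\le1,\qquad q\ge(1-c_2+c_3)k.
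\end{equation}
\end{lemma}

\begin{proof}
\emph{Case 1: $q\ge7k/6$.} Here $\kappa=\kappa^*$. Let $b$ be a maximizer in \eqref{dstar}, and evaluate $a,P,N$ at $b$. Choose $\theta=1-1/b$, and choose $\mu$ so that $\alpha=1/(2a+1)$. That is, $\mu=(\kappa-\alpha)/\theta^2$. By Lemma~\ref{lem:const},
\begin{equation}\label{encl}
0.19398<\alpha<0.19441,\qquad 0.132<\mu\theta<0.136,\qquad 0.305<\mu<0.313.
\end{equation}
We have $1-(2b+1)s^2=\theta^2P'$ and $a'=\alpha P'$. The stationarity condition in Lemma~\ref{lem:const} therefore gives
\[
(2b+1)\beta+\mu=(2b+1)\kappa+(\kappa-\alpha)P'=\kappa N'-a'=1.
\]
Hence $\beta>0$ and $1-\beta-\mu=2b\beta$. Also $1-\alpha=2a\alpha$. Completing squares,
\[
F_1=\alpha(z-at)^2-c_1t^2,\qquad F_3=\beta(z-bt)^2-c_3t^2,
\]
where $c_1=-F_1(a,1)=a^2/(2a+1)$ and $c_3=-F_3(b,1)$. Moreover,
\[
F_1(a,1)+F_3(b,1)=\kappa N-a-b-\mu\left[\theta^2P+s^2b(b+1)-(b+1)\right]=-1,
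\]
because $\kappa N=a+b-1$ and the bracket vanishes. So $c_1+c_3=1$. The bounds on $a$ give $5/6<c_1<1$, and thus $0<c_3<1/6$. Finally, \eqref{encl} together with $1.597<L<1.598$ and $L\ell>0.643$ yields
\[
(1-\alpha-2L\mu\theta)^2<0.148<0.152<4\alpha L\ell\mu.
\]
Thus $F_2\ge0$, and all requirements hold with $c_2=0$.

\emph{Case 2: $k\le q<7k/6$.} Take $\mu=0.415$ and $\theta=0.447$, so that $\alpha=0.17178\ldots$ and $\beta=0.12779\ldots$. Then
\[
(1-\alpha)^2<0.686<4\alpha,\quad (1-\alpha-2L\mu\theta)^2<0.06<4\alpha L\ell\mu,\quad (1-\beta-\mu)^2<0.21<4\beta\mu.
\]
So we may take $c_1=1$ and $c_2=c_3=0$.

\emph{Case 3: $q<k$.} Take $\mu=1$ and $\theta=\omega/(1+\omega)$. Then $\kappa=s^2$, $\beta=0$, $\alpha=1-2\theta>0$ and $\theta^2/\alpha=q/k$. Hence $F_3=t^2$ and $F_1=\alpha z^2-2\theta zt\ge-(q/k)t^2$. Since $\bar\delta\le\omega$,
\[
F_2=\alpha z^2+2\bar\delta\theta zt+(1-\bar\delta^2)t^2\ge\left(1-\bar\delta^2(1+q/k)\right)t^2\ge(1-q/k)t^2.
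\]
So we may take $c_1=q/k$, $c_2=1-q/k$ and $c_3=0$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:pgot}
Let $x^*$ be $k$-sparse, let $\eta=y-Ax^*$, and let $1\le q\le n$. Suppose that $\delta_{3k}<\bar\delta(q,k)$, which for $q\ge7k/6$ reads
\[
\delta_{3k}<\delta^*=0.5971\ldots.
\]
Put $\sigma=\bar\delta^2-\delta_{3k}^2$. Then, from any $k$-sparse $x^0$, the iterates of PGOT satisfy
\begin{equation}\label{main}
\nm{x^p-x^*}\le2\rho^p\nm{x^0-x^*}+\frac{33}{\sigma}\nm\eta,\qquad \rho=\sqrt{1-\sigma/20}<1.
\end{equation}
In particular, $x^p\to x^*$ at a linear rate when $\eta=0$.
\end{theorem}

\begin{proof}
We use the constants of Lemma~\ref{lem:forms}. Let $T$ be a $k$-set containing $\supp(x)$, and put $B=T\setminus S$ and $\Delta=R^2-R_+^2$. Both $u_T$ and $u_S$ are candidates in (OP).

\emph{Step 1: the candidate $u_T$.} Since $u_T=x+g_{T\cap\Omega}$,
\[
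R_+^2\le R^2-2\nm{g_{T\cap\Omega}}^2+\nm{Ag_{T\cap\Omega}}^2\le R^2-\ell\nm{g_{T\cap\Omega}}^2.
\]
Consequently,
\begin{equation}\label{step1}
R_+\le R\qquad\text{and}\qquad\nm{g_{B\cap\Omega}}^2\le\Delta/\ell.
\end{equation}

\emph{Step 2: the candidate $u_S$.} Let $\xi=x^*-u_S=(h-g_\Omega)_S$, and define
\[
\Psi=L\nm{\xi-sh}^2+2s\ip g\xi-(1+s^2)\ip gh.
\]
Since $r=Ah+\eta$, we have $y-Au_S=A(\xi-sh)+sr+\theta\eta$. Thus $R_+\le Q+\eps$, where $Q=\nm{A(\xi-sh)+sr}$. This implies $R_+^2-2R_+\eps\le Q^2$, the left side being nonpositive if $R_+<\eps$. The vector $\xi-sh$ is $2k$-sparse, and $R^2=\ip gh+\ip r\eta$. Hence
\[
Q^2\le L\nm{\xi-sh}^2+2s\ip{g}{\xi-sh}+s^2R^2=R^2+\Psi-(1-s^2)\ip r\eta.
\]
Using $R_+\le R$, we obtain
\begin{equation}\label{step2}
-\Psi\le\Delta+3R\eps.
\end{equation}

\emph{Step 3: separation into coordinates.} Let $j_1=|S\cap\Omega|$ and $j_2=|B\cap\Omega|$. Choose $J\subseteq\Omega\setminus(S\cup T)$ with $|J|=\min\{k,\,q-j_1-j_2\}$. The set $V=S\cup B\cup J$ contains $\supp(h)$ and has at most $3k$ elements. Put
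\[
\Phi=\nm{\zeta_V}^2-\bar\delta^2\nm h^2,\qquad z=Lh-g.
\]
Then $\Phi=\sum_{i\in V}\phi_i$ and $\Psi=\sum_{i\in V}\psi_i$, where
\[
\phi_i=(Lh_i-g_i)(\ell h_i-g_i)=\kappa z_i(z_i+g_i)-z_ig_i
\]
and
\[
\psi_i=\begin{cases}
\theta^2h_iz_i, & i\in S\setminus\Omega\quad(\xi_i=h_i),\\
\theta^2h_iz_i-2\theta z_ig_i-\ell g_i^2, & i\in S\cap\Omega\quad(\xi_i=h_i-g_i),\\
s^2h_iz_i-g_ih_i, & i\in B\quad(\xi_i=0),\\
0, & i\in J\quad(\xi_i=h_i=0).
\end{cases}
\]
Substitute $Lh_i=z_i+g_i$. On these four sets, $\phi_i-L\mu\psi_i$ equals $F_1(z_i,g_i)$, $F_2(z_i,g_i)$, $F_3(z_i,g_i)$ and $g_i^2$, respectively.

Let $\gamma=\min_{i\in\Omega}|g_i|$, so that $|g_i|\le\gamma$ outside $\Omega$. By \eqref{forms}, $|B|\le k$ and $c_3\le1$,
\begin{align*}
\Phi-L\mu\Psi+\nm{g_{B\cap\Omega}}^2
&\ge\gamma^2\left[-c_1(k-j_1)+c_2j_1-c_3(k-j_2)+(1-c_3)j_2+|J|\right]\\
&=\gamma^2\left[|J|+j_2+(c_1+c_2)j_1-(c_1+c_3)k\right].
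\end{align*}
If $|J|=k$, the last bracket is nonnegative because $c_1+c_3\le1$. Otherwise, by \eqref{count} and $j_1\le k$, it equals
\[
q-(1-c_1-c_2)j_1-(c_1+c_3)k\ \ge\ q-(1-c_2+c_3)k\ \ge\ 0.
\]
Thus $-\Phi\le-L\mu\Psi+\nm{g_{B\cap\Omega}}^2$. Inserting \eqref{Z}, \eqref{step1} and \eqref{step2} gives
\begin{equation}\label{descent}
(L\mu+1/\ell)\Delta\ \ge\ \bar\delta^2\nm h^2-\left(\delta\nm h+\sqrt{1+\delta}\,\eps\right)^2-3L\mu R\eps.
\end{equation}

\emph{Step 4: iteration.} Suppose that $R\ge20\eps/\sigma$. As $\sigma<0.36$, we have $\eps\le0.018R$, and so $H:=\sqrt{1+\delta}\,\nm h\ge R-\eps\ge0.98R$. Since $\delta<\bar\delta<0.6$ and $\mu\le1$, inequality \eqref{descent} yields
\[
4.1\,\Delta\ge H\left(\frac{\sigma H}{1.6}-1.2\eps\right)-\eps(1.6\eps+4.8R)\ge(0.54-0.25)\sigma R^2.
\]
Hence $R_+\le\rho R$. If instead $R<20\eps/\sigma$, then $R_+<20\eps/\sigma$ by \eqref{step1}. By induction,
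\[
\nm{y-Ax^p}\le\max\left\{\rho^p\nm{y-Ax^0},\ 20\eps/\sigma\right\}.
\]
Finally, $\sqrt{0.4}\,\nm{x^p-x^*}\le\nm{y-Ax^p}+\eps$ and $\nm{y-Ax^0}\le\sqrt{1.6}\,\nm{x^0-x^*}+\eps$. These three inequalities give \eqref{main}.
\end{proof}

\subsubsection{Application to sparse signal recovery}

Let $y=A\tilde x+\tilde\eta$ be noisy measurements of a signal $\tilde x$, which need not be sparse. Apply Theorem~\ref{thm:pgot} with $x^*=\HT_k(\tilde x)$ and $x^0=0$. It gives
\[
\nm{x^p-\HT_k(\tilde x)}\le2\rho^p\nm{\tilde x}+\frac{33}{\sigma}\nm{A(\tilde x-\HT_k(\tilde x))+\tilde\eta}.
\]
Thus the $k$ leading entries of the signal are recovered up to an error proportional to the noise and the measured tail. The same substitution can be made in Theorems~\ref{thm:pgrot} and~\ref{thm:pgrotp}.

\subsection{Main results for PGROT}

Two lemmas are needed. The first shows that the error of the relaxed step is controlled by only $2k$ entries of $u$. As in \cite{Zhao}, it uses the vertices of the feasible set of (ROT). Averaging restricted isometry inequalities over a sparse representation is an idea of Cai and Zhang \cite{CZ}.

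\begin{lemma}\label{lem:relax}
Let $\delta\le0.3$ and $M=\nm{\HT_k(u_{\overline S})}$. Then
\[
\nm{x^*-\HT_k(v)}\le\sqrt{3.9\,\nm{x^*-u_S}^2+0.9\,M^2}+2\sqrt3\,\eps.
\]
\end{lemma}

\begin{proof}
The solution of (ROT) is a convex combination $\sum_j\lambda_j\mathbf e_{W_j}$, where the $W_j$ are $k$-sets. Let $d=x^*-v$ and $d^j=d_S-u_{W_j\setminus S}$. Then $d=\sum_j\lambda_jd^j$ and $\nm{d^j}^2\le\nm{d_S}^2+M^2$. Any two of the $d^j$ are jointly supported on at most $3k$ indices. By Lemma~\ref{lem:rip}(i),
\[
\nm{Ad}^2=\sum_{i,j}\lambda_i\lambda_j\ip{Ad^i}{Ad^j}\ge\nm d^2-0.3\left(\nm{d_S}^2+M^2\right).
\]
By optimality, $\nm{Ad}\le\nm{y-Au_S}+\eps\le\sqrt{1.3}\,\nm{x^*-u_S}+2\eps$. Therefore
\begin{equation}\label{rel}
0.7\nm{d_S}^2+\nm{d_{\overline S}}^2\le\left(\sqrt{1.3}\,\nm{x^*-u_S}+2\eps\right)^2+0.3M^2.
\end{equation}
Write $\HT_k(v)=v_W$ with $W$ a $k$-set of largest entries. Then $\nm{v_{S\setminus W}}\le\nm{v_{W\setminus S}}\le\nm{d_{\overline S}}$. Since $x^*-v_W=d_S+v_{S\setminus W}-v_{W\setminus S}$,
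\[
\nm{x^*-v_W}^2\le\left(\nm{d_S}+\nm{d_{\overline S}}\right)^2+\nm{d_{\overline S}}^2\le3\left(0.7\nm{d_S}^2+\nm{d_{\overline S}}^2\right).
\]
Combine this with \eqref{rel} and the triangle inequality in $\mathbb R^2$.
\end{proof}

The second lemma bounds these $2k$ entries independently of $q$. It uses the standard comparison of selected and rejected indices (see, e.g., \cite{Fou}).

\begin{lemma}\label{lem:partial}
Let $M=\nm{\HT_k(u_{\overline S})}$, and let $Z$ be as in \eqref{Z}.
\begin{itemize}
\item[(i)] If $q\ge2k$, then $\nm{x^*-u_S}^2\le2Z^2$ and $M^2\le3Z^2$.
\item[(ii)] If $q\ge k$ and $g$ vanishes on $\supp(x)$, then $\nm{x^*-u_S}^2\le2Z^2$ and $M\le Z$.
\end{itemize}
\end{lemma}

\begin{proof}
Both parts use the identity $x^*-u=g_{\overline\Omega}-\zeta$.

(i) Let $B=\supp(x)\setminus S$ and $U=S\cup B$. Let $J$ index the $\min\{k,|\Omega\setminus U|\}$ largest entries of $g$ in $\Omega\setminus U$. Since $q\ge|U|$, we have $|\Omega\setminus U|\ge|U\setminus\Omega|$. So $J$ is at least as large as each of $S\setminus\Omega$ and $B\setminus\Omega$. It follows that $\nm{g_{S\setminus\Omega}}$ and $\nm{g_{B\setminus\Omega}}$ are both at most $\nm{g_J}=\nm{\zeta_J}$. Hence
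\[
\nm{x^*-u_S}\le\nm{\zeta_S}+\nm{\zeta_J},\qquad
M^2\le\nm{u_B}^2+\nm{g_J}^2\le\left(\nm{\zeta_B}+\nm{\zeta_J}\right)^2+\nm{\zeta_J}^2.
\]
Now apply \eqref{Z} with $V=U\cup J$.

(ii) For $i\notin S$ we have $\zeta_i=g_i+x_i$ and $g_ix_i=0$. Thus $|u_i|\le|\zeta_i|$ and $|g_i|\le|\zeta_i|$. Let $J$ index the $k$ largest entries of $\zeta$ outside $S$. Then $M\le\nm{\zeta_J}$. Since $|\Omega\setminus S|\ge|S\setminus\Omega|$, we also have $\nm{g_{S\setminus\Omega}}\le\nm{\zeta_J}$, and so $\nm{x^*-u_S}\le\nm{\zeta_S}+\nm{\zeta_J}$. Apply \eqref{Z} with $V=S\cup J$.
\end{proof}

\begin{theorem}\label{thm:pgrot}
Let $x^*$ be $k$-sparse and $\eta=y-Ax^*$. If $q\ge2k$ and $\delta_{3k}\le0.3$, then the iterates of PGROT satisfy
\[
\nm{x^p-x^*}\le\bar\rho^{\,p}\nm{x^0-x^*}+\frac{8}{1-\bar\rho}\nm\eta,\qquad\bar\rho=3.25\,\delta_{3k}<1.
\]
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:relax} and~\ref{lem:partial}(i) give $\nm{x^*-x^+}\le\sqrt{10.5}\,Z+2\sqrt3\,\eps\le\bar\rho\nm h+8\eps$. The claim follows by induction.
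\end{proof}

Lemma~\ref{lem:partial}(i) also complements Theorem~\ref{thm:pgot} when $\delta$ is small. For PGOT we have $\nm{A(x^*-x^+)}\le\nm{A(x^*-u_S)}+2\eps$. Hence, for $q\ge2k$,
\[
\nm{x^*-x^+}\le\sqrt2\,\delta_{3k}\sqrt{\frac{1+\delta_k}{1-\delta_{2k}}}\,\nm{x^*-x}+\frac{\sqrt2(1+\delta_{3k})+2}{\sqrt{1-\delta_{2k}}}\nm\eta.
\]
This is the contraction factor of \cite[Theorem 1]{MZK} with $\frac{\sqrt5+1}{2}(\lceil q/k\rceil+1)$ replaced by $\sqrt2$.

\subsection{Main result for PGROTP}

We use a known estimate for the pursuit step.

\begin{lemma}[\cite{Fou,Zhao}]\label{lem:pursuit}
Let $\delta_{2k}<1$, let $x'$ be $k$-sparse, and let $x^+$ minimize $\nm{y-Ax}$ subject to $\supp(x)\subseteq\supp(x')$. Then
\[
\nm{x^*-x^+}\le\frac{\nm{x^*-x'}}{\sqrt{1-\delta_{2k}^2}}+\frac{\sqrt{1+\delta_k}}{1-\delta_{2k}}\nm\eta.
\]
\end{lemma}

\begin{theorem}\label{thm:pgrotp}
Let $x^*$ be $k$-sparse, let $\eta=y-Ax^*$, and suppose that $\delta_{3k}\le0.3$. The iterates of PGROTP, started at $x^0=0$, satisfy the following bounds.
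\begin{itemize}
\item[(i)] If $q\ge k$, then with $\rho^*=3.1\,\delta_{3k}<1$,
\[
\nm{x^p-x^*}\le(\rho^*)^p\nm{x^*}+\frac{9}{1-\rho^*}\nm\eta.
\]
\item[(ii)] If $1\le q<k$, then
\[
\nm{x^p-x^*}\le2\left(1-\frac{q}{80k}\right)^{p/2}\nm{x^*}+6000\nm\eta.
\]
\end{itemize}
In particular, if $\eta=0$, then $x^p\to x^*$ for every $q\ge1$.
\end{theorem}

\begin{proof}
At every iteration $g$ vanishes on $T=\supp(x)$. This is trivial for $x^0=0$, and afterwards it follows from the pursuit step.

(i) Lemmas~\ref{lem:relax} and~\ref{lem:partial}(ii) give $\nm{x^*-\HT_k(v)}\le\sqrt{8.7}\,Z+2\sqrt3\,\eps$. By Lemma~\ref{lem:pursuit}, $\nm{x^*-x^+}\le\rho^*\nm h+9\eps$, and (i) follows.

(ii) Put $\hat g=g_\Omega$, $\Gamma=\nm{\hat g}$ and $d=v-x$. The vectors $x$ and $\hat g$ have disjoint supports. Both $d$ and $\HT_k(v)-x$ are supported in $\supp(u)$, which has fewer than $2k$ elements.

We begin with a crude bound. As in Step~1 of Theorem~\ref{thm:pgot}, $\nm{y-Av}\le R$, so $\nm d\le2R/\sqrt{0.7}$. Since $x$ is $k$-sparse, $\nm{\HT_k(v)-x}\le2\nm d$. Therefore
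\begin{equation}\label{crude}
R_+\le R+4\sqrt{1.3/0.7}\,R\le7R.
\end{equation}
In Steps 1--3 we assume that $R>700\eps$, and we prove that $R_+^2\le(1-q/(80k))R^2$.

\emph{Step 1: $u$ is close to a $k$-sparse vector.} Let $W$ be a $k$-set of largest entries of $u$, and let $\tau=\nm{u_{\overline W}}$. We claim that
\begin{equation}\label{claim}
\tau\le\Gamma/3\qquad\text{and}\qquad\Gamma^2\ge\frac{q}{3k}R^2.
\end{equation}
From $\sqrt{1.3}\,\nm h\ge R-\eps$ we get $Z\le\delta'\nm h$ with $\delta'=0.302$. Put $D=S\setminus T$, $B=T\setminus S$ and $J=\supp(\hat g)\setminus S$. Inequality \eqref{Z} on $S\cup T\cup J$ gives
\[
\nm{h_T}^2+\nm{(g-h)_D}^2+\nm{g_J}^2\le\delta'^2\left(\nm{h_T}^2+\nm{h_D}^2\right).
\]
Maximizing over $h_i$ shows that $\delta'^2h_i^2-(g_i-h_i)^2\le\delta'^2g_i^2/(1-\delta'^2)$. Since $h_B=-x_B$, we conclude that
\[
\nm{x_B}^2+\nm{g_J}^2\le\left(\frac{\delta'}{1-\delta'^2}\right)^2\nm{g_D}^2\le\frac19\nm{g_D}^2.
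\]
Also $\nm{g_D}=\nm{g_{S\cup T}}\ge(1-\delta')\nm h$, which gives $\nm{g_D}^2\ge R^2/3$.

Let $j=|D|$, so that $|B|\le j\le k$. If $j\le q$, then $\Gamma\ge\nm{g_D}$ and $\tau^2\le\nm{u_{\overline S}}^2=\nm{x_B}^2+\nm{g_J}^2$. This proves \eqref{claim} in that case. If $j>q$, then $\Gamma^2\ge(q/j)\nm{g_D}^2$. Delete from $u$ all but the $j-q$ largest entries of $x_B$. At most $(k-j)+(j-q)+q=k$ nonzero entries remain, so $\tau^2\le(q/j)\nm{x_B}^2$. Again \eqref{claim} follows.

\emph{Step 2: little of $u$ is discarded.} Let $\Lambda=\supp(\HT_k(v))$. We show that
\begin{equation}\label{discard}
\nm{u_{\overline\Lambda}}\le\tfrac34\Gamma.
\end{equation}
By scaling, assume in this step that $\Gamma=1$. Put $\xi=u_W-v$, $X=\nm{(u-v)_W}$ and $Y=\nm{v_{\overline W}}$. Then $\nm\xi^2=X^2+Y^2$ and $Y\le\tau\le1/3$.

The optimality condition for (ROT), tested at $w=\mathbf e_W$, is $\ip{g-A^TAd}{\xi}\le0$. On $\supp(u)$, which contains $\supp(\xi)$, we have $g-d=u-v$. By Lemma~\ref{lem:rip}(i),
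\[
X^2+Y^2-\tau Y\le\ip{u-v}{\xi}\le0.3\nm d\nm\xi\le0.3(X^2+Y^2)+0.075\nm d^2.
\]
On $\supp(\hat g)$ we have $|d_i|\le|\hat g_i|$, and on $T$ we have $d_i=v_i-u_i$. Moreover $(u_i-v_i)^2\le u_i^2-v_i^2$ for every $i$. Hence
\[
\nm d^2\le1+\nm{u-v}^2\le1+X^2+\tau^2-Y^2.
\]
Combining the last two displays and using $\tau\le1/3$, we get
\begin{equation}\label{XY}
25X^2+31Y^2\le\tfrac{10}{3}+\tfrac{40}{3}Y.
\end{equation}
Let $Y_1=\nm{v_{\Lambda\setminus W}}\le Y$. By the definition of $\Lambda$, $\nm{v_{W\setminus\Lambda}}\le Y_1$, so $\nm{u_{W\setminus\Lambda}}\le X+Y_1$. Also $\nm{u_{\overline W\setminus\Lambda}}^2\le\tau^2-Y_1^2$. Therefore, by \eqref{XY},
\[
\nm{u_{\overline\Lambda}}^2\le\tau^2+X^2+2XY\le\tfrac19+1.8X^2+1.25Y^2\le\tfrac19+0.24+0.96Y-0.982Y^2.
\]
The right side increases on $[0,1/3]$ and equals $0.562<9/16$ at $Y=1/3$. This proves \eqref{discard}.

\emph{Step 3: descent.} The vector $x'=(x+\hat g/1.3)_\Lambda$ is feasible in the pursuit step. The difference $x'-x=\hat g_\Lambda/1.3-x_{\overline\Lambda}$ is $2k$-sparse, and $g$ vanishes on $T$. Hence
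\begin{align*}
R_+^2&\le R^2-2\ip{g}{x'-x}+1.3\nm{x'-x}^2=R^2-\frac{\nm{\hat g_\Lambda}^2}{1.3}+1.3\nm{x_{\overline\Lambda}}^2\\
&\le R^2-\frac{\Gamma^2-1.69\nm{u_{\overline\Lambda}}^2}{1.3}\le R^2-\frac{3}{80}\Gamma^2\le\left(1-\frac{q}{80k}\right)R^2,
\end{align*}
where we used \eqref{discard} and \eqref{claim}. Together with \eqref{crude}, induction gives
\[
\nm{y-Ax^p}\le\max\left\{\left(1-\frac{q}{80k}\right)^{p/2}\nm y,\ 4900\eps\right\}.
\]
Now use $\sqrt{0.7}\,\nm{x^p-x^*}\le\nm{y-Ax^p}+\eps$ and $\nm y\le\sqrt{1.3}\,\nm{x^*}+\eps$.
\end{proof}

For exact data, part (ii) gives any fixed relative accuracy in $O(k/q)$ iterations. This order cannot be improved, since $x^p$ has at most $pq$ nonzero entries. We have not tried to optimize the noise constants. Table~\ref{tab} compares the conditions.

\begin{table}[ht]\centering
\caption{Sufficient bounds on $\delta_{3k}$, with those of \cite{MZK} in parentheses}\label{tab}
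\medskip
\begin{tabular}{|c|c|c|c|}\hline
Range of $q$ & PGOT & PGROT & PGROTP\\\hline
$1\le q<k$ & $\omega-\omega^2/2$ (none) & -- & $0.3$ (none)\\
$k\le q<7k/6$ & $0.594$ (none) & -- & $0.3$ (none)\\
$7k/6\le q<2k$ & $0.5971$ (none) & -- & $0.3$ (none)\\
$q=2k$ & $0.5971$ $(0.1729)$ & $0.3$ $(0.0407)$ & $0.3$ $(0.0407)$\\
$2k<q\le3k$ & $0.5971$ $(0.1348)$ & $0.3$ $(0.0308)$ & $0.3$ $(0.0308)$\\
$3k<q\le4k$ & $0.5971$ $(0.1106)$ & $0.3$ $(0.0248)$ & $0.3$ $(0.0248)$\\
$q/k\to\infty$ & $0.5971$ $(\to0)$ & $0.3$ $(\to0)$ & $0.3$ $(\to0)$\\\hline
\end{tabular}
\end{table}

\section{Sharpness of the Bounds}

Both examples in this section use exact data $y=Ax^*$ and the initial point $x^0=0$. Here $\delta$ denotes a prescribed bound on the RIC. The algorithms and the RICs depend on $A$ only through $A^TA$, so it suffices to construct a positive definite Gram matrix. To obtain $m<n$ and $n\ge3k$, take the direct sum of its square root with any wide matrix $A'$ that has at least $3k$ columns and $\delta_{3k}(A')\le\delta$. A suitable Gaussian matrix will do \cite{FR}. The iterates and gradients vanish on the added coordinates, and the arguments are unaffected.

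\subsection{Optimality of $\delta^*$}

We start from a rank-one perturbation of a multiple of the identity. Such matrices also underlie the counterexamples for $\ell_1$-minimization in \cite{DG,CZ}.

\begin{theorem}\label{thm:sharp}
For every $\delta\in(\delta^*,1)$ there is $k_0$ with the following property. Whenever $k\ge k_0$ and $k\le q\le3.8k$, there exist a matrix $A$ with $\delta_{3k}\le\delta$ and a $k$-sparse $x^*$ for which the iterates of PGOT satisfy $x^p=x^1\ne x^*$ for all $p\ge1$.
\end{theorem}

\begin{proof}
\emph{Step 1: parameters.} Let $b$ be a maximizer in \eqref{dstar}, with the corresponding $a$ and $N$. Put $L=1+\delta^*$ and $\ell=1-\delta^*$. For $\tilde a\ge a$ and $\nu\ge1$, let $\tilde N=\tilde a^2+\tilde a+b^2+b$ and
\[
\Xi(t_1,t_2)=\frac{b^2-1}{L}\,t_1-\ell\nu^2t_2-\frac{L}{\tilde N}\left(\frac{b(b+1)}{L}\,t_1-\nu^2t_2\right)^2.
\]
At $(\tilde a,\nu)=(a,1)$ we have $\tilde N=N$ and
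\[
\Xi(1,0)=0,\qquad\Xi(1,1)=\frac{2(b-1)}{b}-\ell-\frac LN>0.3,\qquad L\left(1-\frac{a^2+b^2+1}{N}\right)=L\kappa^*=\ell.
\]
The value $\Xi(1,0)$ is strictly increasing in $\tilde a$ and independent of $\nu$. Also $a+b>3.837$. We can therefore fix $\tilde a>a$ and $\nu\in(1,b)$, close to $a$ and $1$, such that $\Xi(1,0)>0$, $\Xi(1,1)>0$ and
\begin{equation}\label{par}
3.82\,\nu^2<\tilde a+b,\qquad L\left(1-\frac{\tilde a^2+b^2+\nu^2}{\tilde N}\right)>1-\delta.
\end{equation}
Since $\Xi$ is concave and $\Xi(0,0)=0$,
\begin{equation}\label{Xi}
\Xi(t_1,t_2)>0\qquad\text{for }0\le t_2\le t_1\le1,\ t_1>0.
\end{equation}

\emph{Step 2: a false fixed point.} Let $k'=k-1$. Take disjoint index sets $S,B,J$ of sizes $k',k',q$, and define on their union
\[
z=\tilde a\,\mathbf e_S+b\,\mathbf e_B-\nu\,\mathbf e_J,\qquad
h=\frac{\tilde a+1}{L}\mathbf e_S+\frac{b+1}{L}\mathbf e_B,\qquad
G=L\left(I-\frac{zz^T}{k'\tilde N}\right).
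\]
For large $k$ we have $q\le3.82k'$. Then $\nm z^2<k'\tilde N$ by \eqref{par}, so $G$ is positive definite. Any $3k$ entries of $z$ have squared norm at most $k'(\tilde a^2+b^2)+(k'+3)\nu^2$. By \eqref{par} again, for large $k$ all principal submatrices of $G$ of order at most $3k$ have their eigenvalues in $(1-\delta,1+\delta)$. Fix such a $k$.

Since $z^Th=k'\tilde N/L$, we have
\[
g:=Gh=Lh-z=\mathbf e_S+\mathbf e_B+\nu\,\mathbf e_J.
\]
The $q$ entries of $g$ on $J$ are strictly larger than the others. Let $f(x)=(h_S-x)^TG(h_S-x)$ and $\bar x=-h_B$. Suppose that $\bar x+d$ is obtained from $\bar x$ by deleting $t_1k'$ of its entries and inserting $t_2k'$ entries of $g_J$. Then
\begin{equation}\label{diff}
f(\bar x+d)-f(\bar x)=-2g^Td+L\nm d^2-\frac{L(z^Td)^2}{k'\tilde N}=k'\,\Xi(t_1,t_2).
\end{equation}
If $\bar x+d$ is $k'$-sparse, then $t_2\le t_1$. By \eqref{Xi}, the difference is then positive unless $d=0$.

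\emph{Step 3: reaching this point from zero.} Add one coordinate, written first. For a large number $M$, put
\[
c=\bar x-Gh_S,\qquad A^TA=\begin{pmatrix}1&c^T/M\\ c/M&G\end{pmatrix},\qquad x^*=\begin{pmatrix}M\\ h_S\end{pmatrix}.
\]
As $M\to\infty$, this Gram matrix tends to $\operatorname{diag}(1,G)$. So for large $M$ it is positive definite and $\delta_{3k}\le\delta$. The vector
\[
\hat x:=A^Ty=\begin{pmatrix}M+c^Th_S/M\\ \bar x\end{pmatrix}
\]
has exactly $k$ nonzero entries. Since $q\ge k$, we get $u^0=\hat x$.

As $M\to\infty$, we have $x^*-\hat x\to(0,h)$ and $\hat g:=A^T(y-A\hat x)\to(0,g)$. Hence $\HT_q(\hat g)=\hat g_J$ for large $M$. Consider the finitely many vectors obtained by retaining at most $k$ entries of $\hat x+\hat g_J$. If the first entry is dropped, the residual tends to infinity. If it is retained, the squared residual minus that of $\hat x$ tends to \eqref{diff}, with $t_2\le t_1$. Thus, for large $M$, $\hat x$ is the unique vector of least residual among them.

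These vectors include all candidates in (OP), both at $x^0=0$ and at $\hat x$, and in both cases $\hat x$ is a candidate. Therefore $x^p=\hat x\ne x^*$ for all $p\ge1$.
\end{proof}

In this example the algorithm misses $k-1$ of the $k$ indices in the support of $x^*$.

\subsection{Few gradient entries}

For $q<k$ there is a different obstruction. The algorithm may find the correct support and then never again select a gradient entry on it.

\begin{theorem}\label{thm:small}
Let $1\le q<k$ and $\sqrt{q/k}<\delta<1$. There exist a matrix $A$ with $\delta_{3k}\le\delta$ and a $k$-sparse $x^*$ for which both PGOT and PGROT stay at a point different from $x^*$ for all $p\ge\lceil k/q\rceil$.
\end{theorem}

\begin{proof}
Choose $\nu>1$ with $\nu\sqrt{q/k}<\delta$, $\nu(k+q)<2k$ and $\nu^2(k-q)<k$. Let $S=\{1,\dots,k\}$, $T_1=\{1,\dots,q\}$ and $J=\{k+1,\dots,k+q\}$. For a large number $M$, let $x^*=M(\mathbf e_S+\mathbf e_{T_1})$. Define $G=A^TA$ by
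\[
G_{ii}=1-1/x_i^*,\qquad G_{jj}=1,\qquad G_{ij}=G_{ji}=\nu/k\qquad(i\in S,\ j\in J),
\]
with all other entries zero. The spectral norm of $G-I$ is at most $\nu\sqrt{q/k}+1/M$, which is below $\delta$ for large $M$.

For $T\subseteq S$, put $x(T)=(x^*-\mathbf e)_T$ and $g(T)=G(x^*-x(T))$. The entries of $g(T)$ are $1-1/x_i^*\in(0,1)$ on $T$ and $x_i^*-1$ on $S\setminus T$. On $J$ they all equal
\[
\gamma(T)=\frac\nu k\Big(|T|+\sum_{i\in S\setminus T}x_i^*\Big)\ge\nu.
\]
By the choice of $\nu$, for large $M$ we have $\gamma(\emptyset)<2M-1$, and $\nu\gamma(T)<M-2$ whenever $T\supseteq T_1$.

Suppose that the current iterate is $x(T)$, where $T=\emptyset$ or $T\supseteq T_1$. In the first case $\HT_q$ selects $T_1$. In the second it selects $\min\{q,|S\setminus T|\}$ indices of $S\setminus T$ and takes the remaining ones from $J$. In both cases
\[
u=x(T')+\gamma(T)\mathbf e_{J'},\qquad T\cup T_1\subseteq T'\subseteq S,\qquad|T'|=\min\{k,|T|+q\},
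\]
where $J'\subseteq J$ is empty unless $T'=S$. Note that $u_S=x(T')$.

By convexity, $w=\mathbf e_S$ solves (ROT) provided that $S$ carries the $k$ greatest of the numbers $u_ig_i(T')$. If $J'$ is empty, these numbers are nonnegative on $S$ and zero elsewhere. Otherwise $T'=S$ and $T\supseteq T_1$. The numbers then equal $(x_i^*-1)^2/x_i^*>M-2$ on $S$, and are at most $\nu\gamma(T)<M-2$ elsewhere. So $\mathbf e_S$ solves (ROT), and hence also (OP). As $G$ is positive definite, the optimal vector $w\otimes u=x(T')$ is unique.

Both algorithms therefore move from $x(T)$ to $x(T')$. After $\lceil k/q\rceil$ iterations they remain at $x(S)=x^*-\mathbf e_S$.
\end{proof}

For $q<k$, Theorems~\ref{thm:pgot} and~\ref{thm:small} place the best bound on $\delta_{3k}$ for PGOT between $\omega-\omega^2/2$ and $\sqrt{q/k}$. The ratio of these two numbers tends to one as $q/k\to0$. Theorems~\ref{thm:pgrotp} and~\ref{thm:small} show that the pursuit step is what allows the relaxed algorithm to use few gradient entries under an absolute RIC bound.

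\section{Conclusions}

The best bound on $\delta_{3k}$ that guarantees convergence of PGOT for all $k$ and all $q\ge2k$ is $\delta^*=0.5971\ldots$, and it already applies for $q\ge7k/6$. Keeping more gradient entries never forces a stronger assumption than this. Keeping far fewer than $k$ entries does, since the critical constant then behaves like $\sqrt{q/k}$. PGROTP is free of this restriction and converges for every $q$ when $\delta_{3k}\le0.3$.

Some questions are not settled here. For a fixed ratio $q/k>3.8$, PGOT may tolerate a constant larger than $\delta^*$. We do not claim that $0.3$ is optimal for the relaxed algorithms, and we have no positive result for PGROT with $q<2k$.

\end{document}
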